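\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.15in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calB}{\mathcal{B}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Global Convergence of Expectation Maximization for a Mixture of Two Linear Regressions without Gaussian Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the usual expectation maximization (EM) algorithm for a symmetric mixture of two linear regressions succeeds from a random start when neither the errors nor the covariates are Gaussian. For Gaussian covariates, the population iterates converge to a nonzero multiple of the true coefficient vector from every initial guess that is not orthogonal to it. This holds for \emph{every} error distribution whose second moment matches the variance used by the algorithm. For general isotropic covariates, which may be dependent or discrete, we identify one sufficient condition beyond light tails: the inner product of two independent covariate vectors should have kurtosis close to three. Then, for most directions of the coefficient vector, randomly initialized EM finds that direction in $O(\log d)$ iterations from $d\,\mathrm{polylog}(d)$ observations, without sample splitting. The condition holds for independent coordinates and for all log-concave designs.

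We also show that the likelihood can have spurious local maxima under these assumptions, and that EM can converge to a vector orthogonal to the truth if the error variance is understated.
\end{abstract}

\noindent\textbf{Index terms ---} Mixture models; expectation-maximization algorithm; model misspecification; random initialization; universality.

\section{Introduction}

A mixture of linear regressions \cite{QR} describes a population in which each individual follows one of several linear laws and the group memberships are not recorded. We study its symmetric two component form. The data are $n$ independent copies of $(X,Y)\in\R^d\times\R$, where
\begin{equation}\label{eq:model}
Y=R\ip{\theta^*}{X}+\varepsilon,
\end{equation}
$R$ is a uniform random sign, $\theta^*\neq0$, and $X$, $R$, $\varepsilon$ are independent. The goal is to estimate $\theta^*$ up to sign. The standard method is the EM algorithm \cite{DLR}, derived under the working assumption $\varepsilon\sim N(0,\sigma^2)$. It climbs the nonconcave objective
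\begin{equation}\label{eq:lik}
\mathcal L_n(\theta)=\frac1n\sum_{i=1}^n\left[\log\cosh\frac{Y_i\ip{\theta}{X_i}}{\sigma^2}-\frac{\ip{\theta}{X_i}^2}{2\sigma^2}\right].
\end{equation}

When $X$ and $\varepsilon$ are both Gaussian, much is known. Balakrishnan, Wainwright, and Yu \cite{BWY} proved convergence from a ball around $\theta^*$, and Klusowski, Yang, and Brinda \cite{KYB} enlarged the ball to a cone. Kwon et al.\ \cite{KQ} classified the population fixed points and proved global convergence with sample splitting. Kwon, Ho, and Caramanis \cite{KHC} obtained minimax rates up to logarithms without splitting. From a random start, they assume a bounded signal-to-noise ratio (SNR) and begin with a modified update. Luo and Hashemi \cite{LH} described the trajectory explicitly.

These global analyses use both Gaussian assumptions in an essential way. Rotation invariance of $X$ confines the iterates to a plane, and normality of $\varepsilon$ determines which way they turn within it. Nevertheless, the simulations in \cite[Section 8]{KYB} show similar behavior with uniform covariates and with uniform or Laplace errors, and that paper asks for a rigorous account of EM under such misspecification. We give one here. Specifically, we show that
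\begin{enumerate}[(a)]
\item The shape of the error distribution is irrelevant. With Gaussian covariates and $\E\varepsilon^2=\sigma^2$, EM converges globally to the direction of $\pm\theta^*$. The errors need not be symmetric, unimodal, continuous, or centered (Theorem~\ref{thm:pop} and Corollary~\ref{cor:linear}).
\item In high dimensions, the covariates need not be Gaussian or even have independent coordinates. Under light tails and one fourth moment condition, the unmodified algorithm converges from a random start in $O(\log d)$ steps, with nearly linear sample size, for most directions of $\theta^*$ (Theorem~\ref{thm:main}).
\item Some condition on $\sigma^2$ is needed in (a), and the random start in (b) cannot be replaced by almost every start (Lemmas~\ref{lem:variance} and~\ref{lem:traps}).
\end{enumerate}

Statement (a) recalls the theorem of Li and Duan \cite{LD} that regression with a wrong link is consistent up to scale. Their argument needs a convex loss. Ours starts from the Stein representation of the EM operator in \cite{KYB} and rests on a new inequality, obtained by exchanging the true and fitted linear predictors. For (b), we show that EM has nearly its Gaussian Jacobian on a random plane, and that the iterates escape the saddle region before they have time to drift away from that plane.

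Several other works go beyond Gaussian data. Qian, Zhang, and Chen \cite{QZC} treat location mixtures of rotation invariant log-concave densities, and Dwivedi et al.\ \cite{Dw} treat an overstated number of components. Recent guarantees for agnostic and heavy-tailed regression mixtures \cite{Gh,ZH} are local. For gradient methods in single index models, there are extensions to spherical and nearly Gaussian designs \cite{ZPB} and to designs with independent entries \cite{Han}. Random initialization without splitting was analyzed by leave-one-out methods in \cite{CCFM,WZ}, for Gaussian data.

The paper proceeds as follows. Section~\ref{sec:operator} introduces the EM operators and states the results on the errors. Section~\ref{sec:proj} gives the conditions on the covariates, and Section~\ref{sec:init} discusses the initial guess. The main theorem appears in Section~\ref{sec:main}. Sections~\ref{sec:proofpop} and~\ref{sec:proofmain} contain the principal proofs, and Section~\ref{sec:discussion} lists what remains open. Supporting results are proved in the Appendix.

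\section{The Empirical and Population EM Operators}\label{sec:operator}

After dividing $Y$, $\theta^*$, and $\theta$ by the working standard deviation, we may take $\sigma=1$, and we do so throughout. Write $\eta=\|\theta^*\|$ for the SNR and $u=\theta^*/\eta$. EM is equivariant under linear changes of the covariates, and we work in coordinates in which $\E XX^\top=I_d$.

The algorithm sees $Y$ only through $|Y|$. We may therefore replace $Y$ by $W=RY=\ip{\theta^*}{X}+R\varepsilon$. The variable $R\varepsilon$ is symmetric, independent of $X$, and has the same absolute value as $\varepsilon$. From now on we call it $\varepsilon$. With $\hat\Sigma=\frac1n\sum_iX_iX_i^\top$, the empirical and population operators are
\begin{equation}\label{eq:ops}
M_n(\theta)=\hat\Sigma^{-1}\frac1n\sum_{i=1}^nX_iW_i\tanh(W_i\ip{\theta}{X_i}),\qquad
M(\theta)=\E\big[XW\tanh(W\ip{\theta}{X})\big].
\end{equation}
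Both are odd, and the Jacobian of the second is
\begin{equation}\label{eq:jac}
DM(\theta)=\E\big[XX^\top W^2\sech^2(W\ip{\theta}{X})\big].
\end{equation}
Our basic assumption on the errors is
\begin{equation}\tag{E}\label{E}
\E\varepsilon^2\le 1<\eta^2+\E\varepsilon^2 .
\end{equation}
In the original units it reads $\E\varepsilon^2\le\sigma^2<\E Y^2$. It holds at every SNR when $\sigma^2=\E\varepsilon^2$.

Let $M_G$ denote the population operator for $X\sim N(0,I_d)$, with the same $\theta^*$ and the same error law. As in \cite{KYB}, Stein's lemma gives
\begin{equation}\label{eq:stein}
M_G(\theta)=A\theta^*+B\theta,\qquad A=\E\,\psi(W\ip{\theta}{X}),\quad B=\E\big[W^2\sech^2(W\ip{\theta}{X})\big]>0,
\end{equation}
where $\psi(s)=\tanh s+s\sech^2s$. Thus the update turns $\theta$ toward $\theta^*$ when $A>0$. The function $\psi$ is not monotone, and for general errors $A$ can be negative even though $\ip{\theta}{\theta^*}>0$. The next lemma shows that this cannot happen in the ball of radius $\|\theta^*\|$.

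\begin{lemma}\label{lem:key}
Let $X\sim N(0,I_d)$ and $\E\varepsilon^2\le1$. Suppose that $0<r=\|\theta\|\le\eta$ and that $\rho=\ip{\theta}{u}/r>0$. Put $G=\ip{u}{X}$ and $H=\ip{\theta}{X}/r$. Then
\begin{equation}\label{eq:key}
A\ge\frac17\,\E\left[\tanh\Big(\frac{\rho|GH|}{1-\rho^2}\Big)\min\Big\{r\eta|GH|,\frac13\Big\}\right]>0,
\end{equation}
where the hyperbolic tangent is read as $1$ if $\rho=1$.
\end{lemma}

We will see that a spurious fixed point would have to lie in precisely this ball. This leads to the following theorem.

\begin{theorem}\label{thm:pop}
Assume \eqref{E}. There is a number $c>0$, depending only on $\eta$ and the law of $\varepsilon$, such that the iterates $\theta^{t}\leftarrow M_G(\theta^{t-1})$ converge geometrically to $c\theta^*$ whenever $\ip{\theta^0}{\theta^*}>0$, and to $-c\theta^*$ whenever $\ip{\theta^0}{\theta^*}<0$. If $\varepsilon\sim N(0,1)$, then $c=1$.
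\end{theorem}

\begin{corollary}\label{cor:linear}
Let $X\sim N(0,I_d)$, assume \eqref{E}, and fix $\epsilon>0$. There is $C$, depending only on $\epsilon$, $\eta$, and the law of $\varepsilon$, such that the following holds with probability at least $1-\epsilon$ when $n\ge Cd$. For Lebesgue almost every $\theta^0$, the iterates $\theta^t\leftarrow M_n(\theta^{t-1})$ converge to a point within $\epsilon$ of $c\theta^*$ or $-c\theta^*$.
\end{corollary}

\begin{remark}
The factor $c$ is easily removed when $\E\varepsilon^2$ is known, since $\|\theta^*\|^2=\E Y^2-\E\varepsilon^2$ can be estimated directly.
\end{remark}

The upper bound on $\E\varepsilon^2$ in \eqref{E} cannot simply be omitted. Without it, a cone condition of the kind imposed in \cite{KYB} becomes necessary.

\begin{lemma}\label{lem:variance}
Let $\varepsilon=\pm a$ with equal probabilities, where $a$ is sufficiently large, and let $\eta$ be sufficiently small in terms of $a$. For every $r_0>0$ there is $\rho_0>0$, independent of $d\ge2$, with the following property. If $\|\theta^0\|=r_0$ and $|\ip{\theta^0}{u}|\le\rho_0r_0$, then the iterates of $M_G$ converge to a nonzero vector orthogonal to $\theta^*$.
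\end{lemma}

\section{Relationship to Random Projections}\label{sec:proj}

For general covariates, $M(\theta)$ need not lie in the span of $\theta$ and $\theta^*$. However, the weight in \eqref{eq:jac} involves only two linear projections of $X$. Under moment conditions, most projections of a high-dimensional vector are nearly Gaussian \cite{DF}, and the conditional mean and covariance given such a projection are also nearly those of a Gaussian vector \cite{HL,Le}. We need a quantitative statement of this type in operator norm.

For the rest of the paper, fix $r_0>0$, the norm of the initial guess. Assume that for some $K$,
\begin{equation}\tag{T}\label{T}
\E XX^\top=I_d,\qquad \sup_{\|h\|=1}\E e^{|\ip{h}{X}|/K}\le2,\qquad \E e^{|\varepsilon|/K}\le2 .
\end{equation}
The letter $C$ denotes constants that depend only on $\eta$, $K$, $r_0$, and the law of $\varepsilon$. We consider two settings, each with its own small parameter $\delta$.
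\begin{enumerate}
\item[(D)] \emph{Dependent coordinates.} For an independent copy $X'$ of $X$ and some $\kappa\in[1/d,1]$,
\begin{equation}\label{eq:kurt}
\E\ip{X}{X'}^4\le(3+\kappa)d^2 .
\end{equation}
The direction $u$ is uniform on the sphere, independently of the covariates and errors. Put $\delta=\kappa^{1/16}$.
\item[(I)] \emph{Independent coordinates.} The coordinates of $X$ are independent and centered, and $u$ is a fixed unit vector. Put $\delta=\|u\|_\infty+\sqrt{(\log d)/d}$.
\end{enumerate}
Since $\E\ip{X}{X'}^2=d$, condition \eqref{eq:kurt} bounds a kurtosis, which can be estimated from the covariates alone.

\begin{lemma}\label{lem:examples}
Let $X$ be centered and isotropic. If its coordinates are independent with bounded fourth moments, then \eqref{eq:kurt} holds with $\kappa=O(1/d)$. If $X$ satisfies a Poincar\'e inequality with constant $C_P\le\sqrt d$, then \eqref{eq:kurt} holds with $\kappa=O(C_P/\sqrt d)$. In particular, every log-concave $X$ satisfies \eqref{eq:kurt} with $\kappa=O((\log d)/\sqrt d)$, and satisfies the tail bound in \eqref{T} with a universal $K$.
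\end{lemma}

Let $\Lambda=2+r_0+(\E W^2)^{1/2}$, and write $\calB(x,r)$ for a closed Euclidean ball. The norm of a matrix is its operator norm unless marked otherwise.

\begin{lemma}\label{lem:plane}
Assume \eqref{T} and either \textup{(D)} or \textup{(I)}. Let $v$ be a uniform unit vector orthogonal to $u$, and let $\Pi=\mathrm{span}\{u,v\}$. With probability at least $1-C\delta$,
\begin{equation}\label{eq:plane}
\sup_{\theta\in\Pi,\ \|\theta\|\le\Lambda}\|DM(\theta)-DM_G(\theta)\|\le C\delta .
\end{equation}
\end{lemma}

\begin{remark}
It is not enough that most projections of $X$ be nearly Gaussian. Let $X$ equal $\sqrt2(Z,0)$ or $\sqrt2(0,Z)$ with equal probabilities, where $Z\sim N(0,I_{d/2})$. Most projections are nearly standard normal, but $\E\ip{X}{X'}^4/d^2\to6$. The vectors $(\theta_1^*,\theta^*_2)$ and $(\theta_1^*,-\theta_2^*)$ give the same distribution of the data, so no method can recover $\pm\theta^*$. Some restriction on the direction is also unavoidable. If $X$ is uniform on $\{-1,1\}^d$, all the vectors $\eta e_j$ give the same distribution of the data.
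\end{remark}

\section{Initialization}\label{sec:init}

With Gaussian covariates, almost every initial guess works. This is false for other designs, even if the errors are exactly Gaussian and the likelihood is therefore correctly specified. Call a fixed point \emph{attracting} if the operator is a strict contraction near it. Such a point is a strict local maximum of the corresponding likelihood.

\begin{lemma}\label{lem:traps}
Let $\varepsilon\sim N(0,1)$.
\begin{enumerate}[(a)]
\item Let $X$ be uniform on $[-\sqrt3,\sqrt3]^d$, with $d\ge2$, and let $\theta^*=\eta e_1$. For all large $\eta$, the operator $M$ has an attracting fixed point orthogonal to $\theta^*$.
\item Let $X$ be uniform on $\{-1,1\}^d$, let $\eta\ge5$, and let $\|u\|_\infty$ be sufficiently small in terms of $\eta$. There is $b\ge2$ such that, for every $j$, the operator $M$ has an attracting fixed point within $4\eta\|u\|_\infty$ of $be_j$.
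\end{enumerate}
\end{lemma}

Part (a) concerns the uniform design simulated in \cite{KYB}. Part (b) falls within setting (I), so our main theorem cannot be proved by ruling out spurious maxima. Instead we show that EM does not visit them when $\theta^0$ is drawn uniformly from the sphere of radius $r_0$, independently of everything else. No spectral initialization is needed.

\section{Main Theorem}\label{sec:main}

In the next theorem, the same $n$ observations are used at every step. The probability is over the data, the initial guess, and, in setting (D), the direction $u$.

\begin{theorem}\label{thm:main}
Assume \eqref{E}, \eqref{T}, and either \textup{(D)} or \textup{(I)}. There are constants $C$ and $\gamma\in(0,1)$, depending only on $\eta$, $K$, $r_0$, and the law of $\varepsilon$, with the following property. Suppose that
\[
d\ge C,\qquad \delta\le(\log d)^{-3},\qquad n\ge d(\log d)^{16}.
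\]
Let $\theta^0$ be uniform on the sphere of radius $r_0$, and let $\theta^t\leftarrow M_n(\theta^{t-1})$. With probability at least $1-C\delta$, the operator $M$ has a fixed point $\theta^\dagger$ with $\|\theta^\dagger-c\theta^*\|\le C\delta$, and there is a sign $s$ such that
\begin{equation}\label{eq:main}
\|s\theta^t-\theta^\dagger\|\le\gamma^{\,t-C\log d}+C\sqrt{\frac dn}\qquad\text{for all }t\ge C\log d .
\end{equation}
Here $c$ is the constant of Theorem~\ref{thm:pop}. If $\varepsilon\sim N(0,1)$, then $\theta^\dagger=\theta^*$. If $X\sim N(0,I_d)$, then $\theta^\dagger=c\theta^*$.
\end{theorem}

The two terms in \eqref{eq:main} are the algorithmic and statistical errors. A bias in direction can appear only when the covariates and the errors are both non-Gaussian. For the designs of Lemma~\ref{lem:examples} with independent coordinates or log-concave densities, it is polynomially small in $d$.

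The initial cosine with $\theta^*$ is of order $d^{-1/2}$, which is much smaller than our bound on $M_n-M_G$. We therefore cannot follow the signal coordinate of a single trajectory. Instead we compare two trajectories and show that the set of initial angles that linger near the saddle is very short. This is the invariant cone argument of stable manifold theory. A two-trajectory form of it was used for gradient descent in \cite{Jin}.

\section{Proofs of Lemma~\ref{lem:key} and Theorem~\ref{thm:pop}}\label{sec:proofpop}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
We first record some properties of the odd function $\psi$. Its derivative is $\psi'(s)=2\sech^2(s)(1-s\tanh s)$. Using $1-s^2\le\sech^2s\le\min\{1,4e^{-2|s|}\}$, we obtain
\begin{equation}\label{eq:psi1}
\psi'(s)\ge2-4s^2,\qquad \psi'(s)\ge-8(|s|-1)_+e^{-2|s|}.
\end{equation}
The function $8(s-1)_+e^{-2s}$ has maximum $4e^{-3}<1/5$ and integral $2e^{-2}$. Next, $\psi(s)\ge1$ is equivalent to $s(1+\tanh s)\ge1$, which holds for $s\ge2/3$ because $\tanh(2/3)>1/2$. Since $\psi(s)/s$ decreases from $2$ on $(0,\infty)$,
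\begin{equation}\label{eq:psi2}
\min\{1,3s/2\}\le\psi(s)\le2s,\qquad s\ge0 .
\end{equation}

For $x,y\ge0$, define
\[
F(x,y)=\frac{\psi(x+y)+\psi(x-y)}2=\frac12\int_{y-x}^{y+x}\psi'(s)\,ds .
\]
We claim that
\begin{align}
F(x,y)&\ge-\min\{x/5,\ e^{-2}\},\label{eq:F1}\\
F(x,y)&\ge x\,(2-4x^2/3-4y^2),\label{eq:F2}\\
F(x,y)&\ge1/2-y^2/(4x)\qquad\text{if }x\ge1/3.\label{eq:F3}
\end{align}
If $y\le x$, then $F\ge0$. If $y>x$, the range of integration lies in $(0,\infty)$, and \eqref{eq:F1} follows from the second part of \eqref{eq:psi1}. Integrating the first part gives \eqref{eq:F2}. Now let $x\ge1/3$. If $y\le x$, then \eqref{eq:psi2} gives $2F\ge\min\{1,3x\}=1$. If $y>x$, it gives $F\ge1/2-(y-x)$, and $y-x\le y^2/(4x)$. This proves \eqref{eq:F3}.

Put $x=r\eta|GH|$. Since $\varepsilon$ is symmetric and $\psi$ is odd,
\[
A=\E\,\psi(r\eta GH+rH\varepsilon)=\E\big[\sgn(GH)\,F(x,r|H\varepsilon|)\big].
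\]
The pair $(G,H)$ is standard bivariate normal with correlation $\rho$. Its density shows that
\begin{equation}\label{eq:chi}
\chi:=\E\big[\sgn(GH)\,\big|\,|G|,|H|\big]=\tanh\Big(\frac{\rho|GH|}{1-\rho^2}\Big).
\end{equation}
Exchanging $G$ and $H$ preserves their joint law and leaves $x$ and $\chi$ unchanged. Hence
\begin{equation}\label{eq:swap}
A=\tfrac12\,\E\big[\chi\,\big(F(x,y_-)+F(x,y_+)\big)\big],
\end{equation}
where $y_-\le y_+$ are the numbers $r|G\varepsilon|$ and $r|H\varepsilon|$ in increasing order. The smaller one satisfies
\[
\E[y_-^2\mid G,H]\le r^2|GH|\,\E\varepsilon^2\le x,
\]
because $r\le\eta$. Apply \eqref{eq:F1} to $y_+$, and apply \eqref{eq:F2} or \eqref{eq:F3} to $y_-$. Given $(G,H)$, the mean of $F(x,y_-)+F(x,y_+)$ is then at least
\[
x\Big(2-\frac4{27}-\frac43-\frac15\Big)\ge\frac{3x}{10}\quad\text{if }x\le\frac13,
\qquad
\frac14-e^{-2}\ge\frac1{10}\quad\text{if }x\ge\frac13 .
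\]
Inserting this into \eqref{eq:swap} gives $A\ge\frac3{20}\E[\chi\min\{x,1/3\}]$, which implies \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pop}]
By adding a coordinate if necessary, assume $d\ge2$. Fix a unit vector $v\perp u$, and write $\theta=\alpha u+\beta v$, $G=\ip uX$, and $G'=\ip vX$. By \eqref{eq:stein}, $M_G$ preserves this plane and the sign of $\beta$. In the coordinates $(\alpha,\beta)$ it is a $C^1$ map that does not depend on $d$ or $v$. It also preserves the sign of $\alpha$. Indeed, the conditional law of $|W|$ given $X$ depends only on $|G|$, so for $\alpha>0$ formula \eqref{eq:chi} gives
\[
\ip{u}{M_G(\theta)}=\E\big[\chi\,|GW|\tanh|W\ip\theta X|\big]>0 .
\]

\emph{Fixed points on the axes.} Both axes are invariant. On them, $M_G$ acts by
\[
\alpha\mapsto\E[GW\tanh(\alpha GW)],\qquad \beta\mapsto\E[G'W\tanh(\beta G'W)].
\]
These maps are bounded, increasing, and strictly concave on $[0,\infty)$. Their slopes at zero are $3\eta^2+\E\varepsilon^2$ and $\eta^2+\E\varepsilon^2$, and both exceed $1$. Each therefore has a unique positive fixed point, which attracts $(0,\infty)$ and has derivative in $(0,1)$. Denote the resulting fixed points of $M_G$ by $q=c\theta^*$ and $p=\beta^*v$.

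\emph{There are no other fixed points with $\alpha>0$.} The coordinates of $X$ are orthonormal in $L^2$, so Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\|M_G(\theta)\|^2\le\E\big[W^2\tanh^2(W\ip\theta X)\big]=\E W^2-B\le\eta^2+1-B .
\end{equation}
Let $\theta$ be a fixed point with $\alpha>0$, and suppose that $B\ge1$. Then $\|\theta\|\le\eta$ by \eqref{eq:bessel}, so $A>0$ by Lemma~\ref{lem:key}. This contradicts the equation $\alpha=\eta A+B\alpha$. Hence $B<1$, and $\beta=B\beta$ forces $\beta=0$. Thus $\theta=q$. We have also shown that $B<1$ at $q$. As $DM_G(q)$ acts by the factor $B$ on $u^\perp$,
\begin{equation}\label{eq:sink}
\|DM_G(q)\|<1 .
\end{equation}

\emph{The point $p$ is a saddle.} At $p$ we have $B=1$. By \eqref{eq:jac} and symmetry,
\begin{equation}\label{eq:saddle}
DM_G(p)=\lambda uu^\top+\mu vv^\top+(I_d-uu^\top-vv^\top),\qquad 0<\mu<1 .
\end{equation}
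We claim that $\lambda>1$. By \eqref{eq:bessel}, $\beta^*\le\eta$, so Lemma~\ref{lem:key} applies on the arc $\theta=\beta^*(\rho u+\sqrt{1-\rho^2}\,v)$. Along this arc, \eqref{eq:key} and Fatou's lemma give $\liminf_{\rho\downarrow0}A/\rho>0$. Consequently,
\[
\lambda=\lim_{\rho\downarrow0}\frac{\eta A+B\beta^*\rho}{\beta^*\rho}>1 .
\]

\emph{Convergence.} Suppose $\alpha_0>0$, and choose $v$ so that $\theta^0$ lies in the plane with $\beta_0\ge0$. The map $M_G$ is the gradient of the convex function $\Psi(\theta)=\E\log\cosh(W\ip\theta X)$. Hence each step increases $\Psi(\theta)-\|\theta\|^2/2$ by at least $\|\theta^{t+1}-\theta^t\|^2/2$. The iterates are bounded by \eqref{eq:bessel}, so the steps tend to zero and all limit points are fixed. The closed quadrant contains only the fixed points $0$, $p$, and $q$, so the iterates converge to one of them.

The ratio $\ip{u}{M_G(\theta)}/\alpha$ tends to $3\eta^2+\E\varepsilon^2>1$ as $\theta\to0$, and to $\lambda>1$ as $\theta\to p$. Since $\alpha_t>0$ for all $t$, neither point can be the limit. Thus $\theta^t\to q$, and the rate is geometric by \eqref{eq:sink}. The case $\alpha_0<0$ follows by oddness.

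Finally, if $\varepsilon\sim N(0,1)$, then $\E[(m+\varepsilon)\tanh(m(m+\varepsilon))]=m$ for every $m\in\R$. Therefore $M(\theta^*)=\theta^*$ for every isotropic design, and in particular $c=1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

Write $\theta^0=r_0(u\sin\phi+v\cos\phi)$, where $v$ is a uniform unit vector orthogonal to $u$. The angle $\phi\in(-\pi/2,\pi/2)$ is independent of $u$, $v$, and the data. Its density is proportional to $\cos^{d-2}\phi$. This density is at most $C\sqrt d$, and $|\phi|\le d^{-1/4}$ except with probability $C/d$.

Condition on $u$, $v$, and the data, and assume that \eqref{eq:plane} and the conclusion of Lemma~\ref{lem:conc} in the Appendix hold. By \eqref{eq:jac} and \eqref{T}, the Jacobians $DM$ and $DM_G$ are bounded by a constant $L$ and are $L$-Lipschitz. Put $\zeta=C(\log d)^{-3}$. If $\|\theta\|\le\Lambda$ and $\theta$ is at distance $e$ from $\Pi$, then
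\begin{equation}\label{eq:close}
\|DM_n(\theta)-DM_G(\theta)\|\le\zeta+2Le,\qquad
\|M_n(\theta)-M_G(\theta)\|\le2\Lambda\zeta+Le^2 .
\end{equation}
The second bound follows by integrating the first from $0$ to the projection of $\theta$ on $\Pi$, and from there to $\theta$. The same bounds hold with $M$ in place of $M_n$.

Below, $o(1)$ denotes a quantity that tends to zero as $d\to\infty$, uniformly under our hypotheses. Recall that $\|M_G\|\le\Lambda-2$. Iterating \eqref{eq:close} shows that, for fixed $k$ and $\theta'\in\Pi$ with $\|\theta'\|\le\Lambda-1$,
\begin{equation}\label{eq:shadow}
\theta=\theta'+o(1)\quad\Longrightarrow\quad M_n^k(\theta)=M_G^k(\theta')+o(1),\quad D(M_n^k)(\theta)=D(M_G^k)(\theta')+o(1).
\end{equation}

\medskip\noindent\textbf{Step 1: Arrival at the saddle.}
With $\lambda$ and $\mu$ as in \eqref{eq:saddle}, put $\nu=\min\{\lambda-1,1-\mu\}/8$. By \eqref{eq:close}, there is a constant $0<r_1\le\min\{1,\beta^*/2\}$ such that, for large $d$,
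\begin{equation}\label{eq:nu}
\|DM_n(\theta)-DM_G(p)\|\le\nu\qquad\text{on }\calB(p,r_1).
\end{equation}
Choose a constant $t_0$ with $\|M_G^{t_0}(r_0v)-p\|\le r_1/8$. At every point of the line $\R v$, the vector $u$ is an eigenvector of $DM_G$ with a positive eigenvalue. Hence, by \eqref{eq:shadow}, there is a constant $c_0>0$ such that for $|\phi|\le d^{-1/4}$,
\begin{equation}\label{eq:entry}
\|\theta^{t_0}-p\|\le r_1/4,\qquad \partial_\phi\theta^{t_0}=c_0u+o(1).
\end{equation}

\medskip\noindent\textbf{Step 2: Few initial angles linger.}
Take two angles $\phi,\phi'$ in this range. Write the difference of their iterates at time $t$ as $x_tu+y_t$, with $y_t\perp u$. By \eqref{eq:entry}, $\|y_{t_0}\|\le|x_{t_0}|$ and $|x_{t_0}|\ge c_0|\phi-\phi'|/2$. If both iterates lie in $\calB(p,r_1)$ and $\|y_t\|\le|x_t|$, then \eqref{eq:saddle} and \eqref{eq:nu} give
\[
|x_{t+1}|\ge(\lambda-2\nu)|x_t|\ge(1+2\nu)|x_t|\ge\|y_{t+1}\| .
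\]
If both trajectories stay in the ball from time $t_0$ to time $t_0+T$, it follows that
\[
|\phi-\phi'|\le(4r_1/c_0)(1+2\nu)^{-T}.
\]
For a suitable $T\le C\log d$, the right side is at most $d^{-2}$. The lingering angles then lie in an interval of probability at most $Cd^{-3/2}$. We may therefore assume that $|\phi|\le d^{-1/4}$ and that the first exit time $\tau>t_0$ from $\calB(p,r_1)$ satisfies $\tau\le t_0+T$.

\medskip\noindent\textbf{Step 3: The exit is in the direction of $\pm\theta^*$.}
Write $\theta^t=\alpha_tu+\beta_tv+z_t$ with $z_t\perp\Pi$. For $t_0\le t<\tau$, equations \eqref{eq:saddle}, \eqref{eq:close}, and \eqref{eq:nu} give
\[
|\beta_{t+1}-\beta^*|\le\mu|\beta_t-\beta^*|+\nu r_1+2\Lambda\zeta .
\]
By induction, $|\beta_t-\beta^*|\le r_1/4$ for $t_0\le t\le\tau$. In particular, $\beta_t\ge\beta^*/2$.

By \eqref{eq:stein}, $M_G$ multiplies $\beta_t$ and $z_t$ by the same number $B_t\le\E W^2$. Thus \eqref{eq:close} gives
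\[
\beta_{t+1}=B_t\beta_t+O(\zeta+\|z_t\|^2),\qquad z_{t+1}=B_tz_t+O(\zeta+\|z_t\|^2),\qquad t<\tau.
\]
As $z_0=0$, we have $\|z_{t_0}\|\le C\zeta$. From time $t_0$ on, the factor $B_t$ cancels in the ratio $\omega_t=\|z_t\|/\beta_t$, and
\[
\omega_{t+1}\le\omega_t+C(\zeta+\omega_t^2).
\]
As long as $\omega_t^2\le\zeta$, each step adds at most $2C\zeta$. Since $\zeta T^2=o(1)$, this condition persists up to time $\tau$. Hence $\|z_\tau\|=o(1)$. But $\|\theta^\tau-p\|>r_1$, so $|\alpha_\tau|\ge r_1/2$. Therefore $\theta^\tau$ is within $o(1)$ of the compact set
\[
\mathcal A=\{\alpha u+\beta v:\ |\alpha|\ge r_1/2,\ \alpha^2+\beta^2\le(\Lambda-1)^2\}.
\]

\medskip\noindent\textbf{Step 4: Convergence.}
By \eqref{eq:sink} and \eqref{eq:close}, there are constants $r_2\le1/2$ and $\gamma<1$ such that $M_G$, $M$, and $M_n$ are all $\gamma$-Lipschitz on $\calB(q,r_2)$. Each of them moves $q$ by $o(1)$, and so maps this ball into itself. Let $\theta^\dagger$ and $\hat\theta$ be the fixed points of $M$ and $M_n$ in the ball. Integrating \eqref{eq:plane} from $0$ to $q$ gives
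\[
\|\theta^\dagger-q\|\le\frac{\|M(q)-M_G(q)\|}{1-\gamma}\le C\delta .
\]
If $\varepsilon\sim N(0,1)$ or $X\sim N(0,I_d)$, then $M(q)=q$, so $\theta^\dagger=q$.

By Theorem~\ref{thm:pop}, every $M_G$-orbit starting in $\mathcal A$ enters the interior of $\calB(q,r_2/2)$ or of $\calB(-q,r_2/2)$, and then stays there. By compactness in the $(\alpha,\beta)$ plane, this takes at most a constant number $t_1$ of steps. By \eqref{eq:shadow}, $s\theta^{\tau+t_1}\in\calB(q,r_2)$ for some sign $s$. Since $M_n$ is odd,
\begin{equation}\label{eq:alg}
\|s\theta^t-\hat\theta\|\le\gamma^{\,t-\tau-t_1},\qquad t\ge\tau+t_1 .
\end{equation}

It remains to bound the statistical error. We have $(1-\gamma)\|\hat\theta-\theta^\dagger\|\le\|M_n(\theta^\dagger)-\theta^\dagger\|=\|\hat\Sigma^{-1}\bar\xi\|$, where $\bar\xi$ is the average of the vectors
\[
\xi_i=X_i\big(W_i\tanh(W_i\ip{\theta^\dagger}{X_i})-\ip{\theta^\dagger}{X_i}\big).
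\]
The point $\theta^\dagger$ does not depend on the sample. Given $(u,v)$ satisfying \eqref{eq:plane}, the $\xi_i$ are therefore independent and centered, with $\|\E\xi_i\xi_i^\top\|\le C$ and $\E\|\xi_i\|^4\le Cd^2$. Thus $\E\|\bar\xi\|^2\le Cd/n$ and $\Var\|\bar\xi\|^2\le C(d^2/n^3+d/n^2)$. By Chebyshev's inequality, $\|\bar\xi\|\le C\sqrt{d/n}$ except with probability $C/d$. Also $\|\hat\Sigma^{-1}\|\le2$ by Lemma~\ref{lem:conc}. Together with \eqref{eq:alg}, this proves \eqref{eq:main}. The excluded events have total probability at most $C\delta+C/d\le C\delta$. \qed

\section{Discussion}\label{sec:discussion}

Our results explain the robustness observed in \cite{KYB} and mark some of its limits. The error law affects the length of the limit but, for Gaussian covariates, not its direction, provided that the working variance satisfies \eqref{E}. The covariate law can create new local maxima. In high dimensions, under the conditions of Theorem~\ref{thm:main}, a random start nevertheless follows the Gaussian dynamics and avoids them.

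Several questions remain. Our constants depend on the SNR and the error law, so we do not recover the rates that \cite{KHC} obtain for Gaussian data as $\eta\to0$. We have not optimized the powers of $\kappa$ and $\log d$, and Theorem~\ref{thm:main} should be read as a statement about large $d$. We do not know whether $n=O(d)$ and a small constant $\kappa$ would suffice. Finally, it would be useful to treat errors whose scale depends on the covariates, and the version of EM that also updates $\sigma^2$.

\appendix
\section{Appendix}

We first prove the two approximation lemmas used in Section~\ref{sec:proofmain}, and then the remaining statements of Sections~\ref{sec:operator}--\ref{sec:init}. We write $P_n$ for a sample average and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor.

\begin{proof}[Proof of Lemma~\ref{lem:plane}]
Let $Z\sim N(0,I_d)$. For $\alpha^2+\beta^2\le\Lambda^2$ and $z\in\R^2$, put
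\[
f(z)=\E_\varepsilon\big[(\eta z_1+\varepsilon)^2\sech^2\big((\eta z_1+\varepsilon)(\alpha z_1+\beta z_2)\big)\big].
\]
This function is even, because $\varepsilon$ is symmetric. It and its derivatives up to order three are bounded by $C(1+\|z\|)^5$. For a $d\times2$ matrix $\Theta$, let $Q_X(f,\Theta)=\E_X[XX^\top f(\Theta^\top X)]$. At $\theta=\alpha u+\beta v$,
\[
DM(\theta)-DM_G(\theta)=Q_X(f,[u\ v])-Q_Z(f,[u\ v]).
\]

\emph{Setting (I).} Fix a unit vector $h$. Put $\Phi(x)=\ip hx^2f(\ip ux,\ip vx)$ and $m_j=|u_j|+|v_j|$. At most two derivatives can fall on $\ip hx^2$, so
\[
|\partial_j^3\Phi(x)|\le C\big(1+|\ip hx|+|\ip ux|+|\ip vx|\big)^7\,(h_j^2m_j+|h_j|m_j^2+m_j^3).
\]
Replace the coordinates of $X$ by those of $Z$ one at a time, as in Lindeberg's method. The first two moments agree, and unit linear forms in the hybrid vectors have bounded moments of each order. Hence $|\E\Phi(X)-\E\Phi(Z)|\le C\max_jm_j$, uniformly in $h$, $\alpha$, and $\beta$. Finally, $\|v\|_\infty\le C\sqrt{(\log d)/d}$ except with probability $1/d$.

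\emph{Setting (D).} We will show that for fixed $(\alpha,\beta)$,
\begin{equation}\label{eq:mean}
\E\|Q_X(f,[u\ v])-Q_Z(f,[u\ v])\|\le C\kappa^{1/4}=C\delta^4 .
\end{equation}
Markov's inequality on a $\delta$-net of the disc, which has $C\delta^{-2}$ points, and the Lipschitz continuity of the Jacobians then give the lemma.

By \eqref{T} and the Cauchy--Schwarz inequality, every random variable $\xi$ satisfies
\begin{equation}\label{eq:cs}
\|\E[XX^\top\xi]\|\le C(\E\xi^2)^{1/2}.
\end{equation}
Let $\Theta$ have independent $N(0,I_d/d)$ columns $a$ and $b$, and realize $(u,v)$ by applying the Gram--Schmidt process to them. Then $\|\Theta-[u\ v]\|$ is $O(d^{-1/2})$ in every $L^k$. By \eqref{eq:cs}, it suffices to prove \eqref{eq:mean} with $\Theta$ in place of $[u\ v]$.

Let $\calK=\E X^{\otimes4}-\E Z^{\otimes4}$. Expanding the square gives $\|\calK\|_F^2=\E\ip X{X'}^4-6\E\|X\|^4+3d(d+2)$. Therefore \eqref{eq:kurt} implies
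\begin{equation}\label{eq:tensor}
\|\calK\|_F^2+6\Var\|X\|^2\le\kappa d^2+6d\le7\kappa d^2 .
\end{equation}
Since $f$ is even, its Hermite expansion splits as $f=f_0+g$, where $f_0$ is an even quadratic polynomial with bounded coefficients and $g$ contains only degrees four and higher.

The matrix $Q_X(f_0,\Theta)-Q_Z(f_0,\Theta)$ is a bounded linear combination of $\calK(a,a,\cdot,\cdot)$, $\calK(a,b,\cdot,\cdot)$, and $\calK(b,b,\cdot,\cdot)$. Each deviates from its mean by at most $2\|\calK\|_F^2/d^2$ in expected squared Frobenius norm. The means are zero or
\[
\E\big[XX^\top(\|X\|^2/d-1)\big]-(2/d)I_d .
\]
By \eqref{eq:cs} and \eqref{eq:tensor}, the contribution of $f_0$ to \eqref{eq:mean} is at most $C\sqrt\kappa$.

For $g$, put $S=\|X\|/\sqrt d$ and $\tilde g=g(\Theta^\top X/S)\mathbf 1\{1/2\le S\le2\}$. Given $X\neq0$, the vector $\Theta^\top X/S$ is standard normal. All moments of $S$ are bounded by \eqref{T}, and $\E(S^2-1)^2\le2\kappa$ by \eqref{eq:tensor}. Hence
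\[
\E\big(g(\Theta^\top X)-\tilde g\big)^2\le C\,\E(S-1)^2+C\,\mathbb P(S\notin[1/2,2])^{1/2}\le C\sqrt\kappa .
\]
By \eqref{eq:cs}, replacing $g(\Theta^\top X)$ by $\tilde g$ costs at most $C\kappa^{1/4}$. Now use two independent copies of $X$, as in \cite{HL}. The corresponding normal vectors have correlation $\ip X{X'}/(\|X\|\|X'\|)$. Since $g$ has no terms of degree below four, Mehler's formula gives
\[
\E_\Theta\big\|\E_X[XX^\top\tilde g]\big\|_F^2\le C\,\E\Big[\ip X{X'}^2\,\frac{\ip X{X'}^4}{d^4}\Big]\le\frac{C\,\E\|X'\|^6}{d^4}\le\frac Cd .
\]
Thus $\E\|Q_X(g,\Theta)\|\le C\kappa^{1/4}$. The same argument applies to $Z$, which satisfies \eqref{eq:kurt} with $6/d$ in place of $\kappa$. This proves \eqref{eq:mean}.
\end{proof}

\begin{lemma}\label{lem:conc}
Assume \eqref{T}, $d\ge C$, and $n\ge d(\log d)^{16}$. With probability at least $1-C/n$,
\[
\|\hat\Sigma-I_d\|+\sup_{\|\theta\|\le\Lambda}\|DM_n(\theta)-DM(\theta)\|\le C(\log n)^5\sqrt{d/n}\le C(\log d)^{-3}.
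\]
\end{lemma}

\begin{proof}
Let $\ell=C\log n$ and $\epsilon_n=\sqrt{d(\log n)/n}$. Let $J$ be the indicator that $|W|\le\ell$ and $\|X\|_\infty\le\ell$. Except with probability $1/n$, we have $J=1$ for every observation. The matrix Bernstein inequality \cite[Theorem 5.4.1]{Ver}, applied to $JXX^\top$, gives $\|\hat\Sigma-I_d\|\le C\ell\epsilon_n$ except with probability $C/n$.

For unit $h$, put
\[
q_h=J\min\{\ip hX^2,\ell^2\},\qquad g_{\theta,h}=W^2\sech^2(W\ip\theta X)\,q_h .
\]
These are bounded by $\ell^2$ and $\ell^4$, and their Lipschitz constants in $(\theta,h)$ are polynomial in $n$. Hoeffding's inequality on a net of size $n^{Cd}$ shows that, except with probability $1/n$,
\[
\sup_h|P_nq_h-\E q_h|\le C\ell^2\epsilon_n,\qquad\sup_{\theta,h}|P_ng_{\theta,h}-\E g_{\theta,h}|\le C\ell^4\epsilon_n .
\]
By \eqref{T}, the truncations change the expectations by at most $1/n$. Let
\begin{equation}\label{eq:Hn}
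H_n(\theta)=P_n\big[XX^\top W^2\sech^2(W\ip\theta X)\big].
\end{equation}
On the sample,
\[
0\le h^\top H_n(\theta)h-P_ng_{\theta,h}\le\ell^2(h^\top\hat\Sigma h-P_nq_h)\le C\ell^4\epsilon_n .
\]
Thus $\|H_n(\theta)-DM(\theta)\|\le C\ell^4\epsilon_n$ uniformly. Since $DM_n=\hat\Sigma^{-1}H_n$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
We transfer the population landscape to the sample, in the manner of \cite{MBM}. All limits below are in probability as $n/d\to\infty$. We have $\|\hat\Sigma-I_d\|\to0$ and $\|M_n(\theta)\|^2\le\|\hat\Sigma^{-1}\|P_nW^2$. So we may assume that $M_n$ takes values in the ball of radius $2(\E W^2)^{1/2}$. With $H_n$ as in \eqref{eq:Hn}, we claim that on this ball
\begin{equation}\label{eq:ulln}
\sup_\theta\|M_n(\theta)-M_G(\theta)\|\to0,\qquad\sup_\theta\big|u^\top(H_n(\theta)-DM_G(\theta))u\big|\to0 .
\end{equation}
Let $G=\ip uX$. The observations with $|W|>\ell$ contribute at most $2(P_n[W^2\mathbf 1\{|W|>\ell\}])^{1/2}$ and $P_n[G^2W^2\mathbf 1\{|W|>\ell\}]$, respectively. These terms and their population versions are small when the constant $\ell$ is large. The remaining averages have Lipschitz constants in $\theta$ at most $\ell^2\|\hat\Sigma\|$ and $\ell^3(\|\hat\Sigma\|P_nG^4)^{1/2}$. Bernstein's inequality on nets of small constant mesh, which have size $e^{O(d)}$, now gives \eqref{eq:ulln}.

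By Section~\ref{sec:proofpop}, the fixed points of $M_G$ are $\pm q$, $0$, and the sphere of radius $\beta^*$ in $u^\perp$. At the last two, $u^\top DM_Gu>1$. The quantities $\|M_G(\theta)-\theta\|$ and $u^\top DM_G(\theta)u$ are continuous functions of the planar coordinates $(\alpha,\beta)$ and do not depend on $d$. So, with high probability, every fixed point of $M_n$ either lies within $\epsilon$ of $\pm q$ or satisfies $u^\top H_nu>u^\top\hat\Sigma u$. In the second case, $DM_n=\hat\Sigma^{-1}H_n$ has an eigenvalue greater than one.

We have $M_n(\theta)=\theta+\hat\Sigma^{-1}\nabla\mathcal L_n(\theta)$, and a step $\Delta$ increases the analytic function $\mathcal L_n$ by at least $\Delta^\top\hat\Sigma\Delta/2$. A bounded sequence with this sufficient ascent property converges \cite[Theorem 3.2]{AMA}. Moreover, $\det DM_n>0$ everywhere. For a $C^1$ map with nowhere vanishing Jacobian determinant, the initial points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set \cite[Theorem 2]{Lee}. The corollary follows.
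\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:variance}]
The fixed point $p=\beta^*v$ exists as before, attracts the ray through $v$, and satisfies \eqref{eq:saddle} with $\lambda>0$. For standard normal $G'$, put
\[
k(w)=w^2\,\E\sech^2(\beta^*wG')=(\beta^*)^{-2}\,\E[\beta^*wG'\tanh(\beta^*wG')].
\]
Then $\E k(W)=B=1$ and $\lambda=\E[G^2k(W)]$. Two applications of Stein's lemma give
\[
\lambda-1=\eta^2\,\E k''(W),\qquad k''(w)=\E[G'^2\psi'(\beta^*wG')].
\]
As $m\to\infty$,
\[
m^3\,\E[G'^2\psi'(mG')]\to\frac1{\sqrt{2\pi}}\int_\R s^2\psi'(s)\,ds=\frac4{\sqrt{2\pi}}\int_0^\infty s(\tanh s-1)\,ds<0 .
\]
At $\eta=0$ we have $|W|=a$, and $a\beta^*\to\infty$ as $a\to\infty$. Hence $\E k''(W)<0$ for large $a$. By continuity, this persists for small $\eta>0$, and then $\lambda<1$. So $p$ attracts a neighborhood of itself in the $(\alpha,\beta)$ plane. Its basin in that plane is open and contains $(0,r_0)$, which proves the lemma.
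\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:examples}]
For independent coordinates, $\E\ip X{X'}^4=3d(d-1)+\sum_j(\E X_j^4)^2$. In the Poincar\'e case, take a symmetric tensor $T$ of order three, and put
\[
\pi(x)=T(x,x,x)-3\sum_iT(e_i,e_i,x).
\]
Then $\E\nabla\pi(X)=0$ and $\nabla^2\pi(x)=6T(x,\cdot,\cdot)$. Applying the Poincar\'e inequality twice gives $\Var\pi(X)\le36C_P^2\|T\|_F^2$. With $\calK$ as above, $\ip{\calK}{e_j\otimes T}=\E[X_j\pi(X)]\le6C_P\|T\|_F$. Thus $\|\calK\|_F\le6C_P\sqrt d$, and
\[
(\E\ip X{X'}^4)^{1/2}=\|\E X^{\otimes4}\|_F\le\sqrt{3d(d+2)}+6C_P\sqrt d .
\]
An isotropic log-concave vector has $C_P=O(\log d)$ by \cite{Kl}. Its one-dimensional marginals are log-concave with unit variance, and so have uniformly exponential tails.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:traps}]
We use that $0\le|s|-s\tanh s\le1$ and that this difference tends to zero as $|s|\to\infty$.

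(a) The line $\R e_2$ is invariant under $M$. By the concavity argument of Section~\ref{sec:proofpop}, it contains a fixed point $be_2$ with $b>0$, at which the derivative along the line is in $(0,1)$. By symmetry, $DM(be_2)$ is diagonal. Integrating over $X_2$ shows that for $j\neq2$,
\begin{equation}\label{eq:cube}
0<DM(be_2)_{jj}=\frac{\E[X_j^2W\tanh(\sqrt3bW)]}{\sqrt3\,b}\le\frac{\E[X_j^2|W|]}{\sqrt3\,b}.
\end{equation}
Let $a=\sqrt3\eta\to\infty$, so that $\eta X_1$ is uniform on $[-a,a]$. The function $x\mapsto\E|x+\varepsilon|-|x|$ has Gaussian tails and integral $\E\varepsilon^2=1$. Therefore
\[
\E|W|=\frac a2+\frac{1+o(1)}{2a},\qquad\E[X_1^2|W|]=\frac{3a}4+O(a^{-3}).
\]
The map on $\R e_2$ is increasing and sends $1$ to at least $\frac{\sqrt3}2\E|W|-1$, so $b$ is at least a constant multiple of $a$. Then $s=bWX_2$ diverges in probability. The fixed point equation reads $b^2=\E[s\tanh s]=\frac{\sqrt3}2b\,\E|W|-o(1)$. Hence
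\[
\sqrt3\,b=\frac{3a}4+\frac{3+o(1)}{4a}.
\]
For large $a$, this exceeds both $\E[X_1^2|W|]$ and $\E|W|$. By \eqref{eq:cube}, $\|DM(be_2)\|<1$.

(b) Khintchine's inequality gives $\E|W|\ge\eta/\sqrt2>3$. By the intermediate value theorem, there is $b\ge2$ with $\E k(W)=b$, where now $k(w)=w\tanh(bw)$. We have $M(be_j)=\E[XX_jk(W)]$, whose $j$th coordinate is $b$. The function $k$ is $2$-Lipschitz. So, for a unit vector $h\perp e_j$,
\[
|\ip h{M(be_j)}|=\big|\E\big[\ip hXX_j\big(k(W)-k(W-\theta_j^*X_j)\big)\big]\big|\le2\eta\|u\|_\infty .
\]
Also, $\|DM(be_j)\|\le\sup_ww^2\sech^2(bw)\le b^{-2}\le1/4$. Thus $M$ is $\frac12$-Lipschitz on $\calB(be_j,1/(4L))$, where $L$ is the Lipschitz constant of $DM$. When $\|u\|_\infty$ is small, $M$ maps $\calB(be_j,4\eta\|u\|_\infty)$ into itself and has an attracting fixed point there.
\end{proof}

\end{document}
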